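# The Price of a Single Gaussian Release in Differentially Private AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation is the simplest way to maximize the area under the ROC curve (AUC) privately, but its known rates are slower than those of other mechanisms. We ask whether this is inherent in adding Gaussian noise only once. We allow any low-sensitivity statistic, nonlinear and of any length, followed by any post-processing that returns a linear scorer. Let $d$ be the dimension and $n$ the number of minority examples. For separable data with margin $d^{-O(1)}$, we prove that the smallest attainable value of $1-\mathrm{AUC}$ is $\min\{1,d^{3/2}/(n\epsilon)\}$ up to logarithmic factors. Unrestricted private algorithms attain $d/(n\epsilon)$. For convex surrogates, the answer depends on the loss. For the logistic loss, a whitened form of output perturbation attains the $\sqrt d/(n\epsilon)$ privacy cost of objective perturbation. For the hinge loss, no single release beats plain output perturbation by more than logarithmic factors when $d\lesssim n\epsilon\lesssim d^{3/2}$. The lower bounds come from a fingerprinting argument on a tree of coupled runs.

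**Keywords:** Differential privacy, AUC maximization, Output perturbation, Minimax lower bounds

## 1. Introduction

When one class is rare, as in disease screening, a scoring rule is usually judged by its AUC. This is the probability that it ranks a positive example above a negative one. The rare examples are often both sensitive and expensive, so it matters how many of them a differentially private (DP) method needs.

Wang, Yang, Lei, Ying and Zhang [1] adapted the two classical mechanisms for empirical risk minimization [2, 3] to AUC maximization with linear scorers. Write $m\asymp n\epsilon/\sqrt{\log(1/\delta)}$, where $n$ is the size of the minority class. For smooth Lipschitz surrogates, their privacy cost is $d^{1/3}/m^{2/3}$ for output perturbation and $\sqrt d/m$ for objective perturbation. Their experiments also favor the second mechanism.

There are two possible explanations. The regularized minimizer may be the wrong statistic to release, or every method that computes a statistic and adds Gaussian noise once may be limited. We call such a method a *single release*. We determine its power, including for the AUC itself, which surrogate bounds within the linear class do not control. Our contributions are as follows.

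- **The AUC itself.** On separable data, the minimax ranking error of a single release is $\widetilde\Theta(\min\{1,d^{3/2}/m\})$ (Theorem 3). The exponential mechanism attains $\widetilde O(d/m)$. The lower bound is our main result. It assumes only bounded sensitivity and a linear scorer as output.
- **The logistic loss.** Here the choice of statistic explains the gap. Releasing the square root of an augmented Hessian along with the minimizer gives privacy cost $O(\sqrt d/m)$ (Theorem 4).
- **The hinge loss.** Here no choice of statistic removes the gap. Every single release has excess risk $\widetilde\Omega(\min\{m^{-1/2},d^{3/4}/m\})$ for $m\ge d$. Plain output perturbation matches this for $m\le d^{3/2}$ (Theorem 5).

**Related Work.** For linear models, output perturbation has dimension-free privacy cost $m^{-1/2}$ for Lipschitz losses [5] and $m^{-2/3}$ for smooth losses [6]. General convex losses are treated in [7]. The rate $\sqrt d/m$ is attained by noisy gradient methods [8] and by $O(\log n)$ adaptive rounds of output perturbation [9]. Sufficient-statistic perturbation [10] and the functional mechanism [11] are single releases of statistics that are sums over records. Our logistic mechanism uses a nonlinear statistic, and its analysis relies on the self-concordance property of [12].

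Steinke [14] asked whether Gaussian noise on low-sensitivity queries can replace the exponential mechanism [13]. Leeman and Manurangsi [15] nearly achieve this with adaptive queries. Our upper bound for the AUC is a simple nonadaptive use of their idea of creating a gap between the best two candidates. We create the gap with the exponential shifts of [16].

Lower bounds for nonadaptive statistical queries and noninteractive local privacy [17, 18] do not cover nonlinear statistics of the whole sample. Menart and Nikolov [19] use a hidden subspace to bound the number of private gradient queries. Our instances also contain a hidden subspace, but the statistic may depend on it arbitrarily. The correlation identity that starts our proof comes from fingerprinting [20, 21].

**Organization of the Paper.** Section 2 defines the model. Section 3 gives two algorithms and their privacy guarantees. Section 4 contains the upper and lower bounds on risk. Section 5 discusses their scope, and Section 6 concludes. The longer proofs are in the Appendix. Table 1 lists the main symbols.

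| Symbol | Meaning |
|---|---|
| $n\le n_-$ | numbers of positive and negative examples |
| $\mu$, $m=n\mu$ | sensitivity-to-noise ratio, effective sample size |
| $\gamma$ | margin |
| $\mathcal E,\ \mathcal E_S$ | population and empirical value of $1-\mathrm{AUC}$ |
| $\mathcal R,\ \mathcal R_S$ | population and empirical surrogate risk |
| $c,\ C,\ d_0$ | positive absolute constants |

Table 1: Main notations.

## 2. Problem Formulation and Notations

Examples lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1/2\}$. The sample $S$ consists of $n$ draws from $P_+$ and $n_-\ge n$ draws from $P_-$, all independent. The class sizes are public. Two samples are *neighbors* if one example is replaced by another of the same class.

For independent $x\sim P_+$ and $x'\sim P_-$, and a convex loss $\ell$, let
$$\mathcal E(w)=\Pr\big(w^T(x-x')\le0\big)=1-\mathrm{AUC}(w),\qquad \mathcal R(w)=\mathbb E\,\ell\big(w^T(x-x')\big).$$
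The empirical versions $\mathcal E_S$ and $\mathcal R_S$ average over all $nn_-$ pairs. Put
$$\widehat w=\arg\min_w\ \mathcal R_S(w)+\tfrac\lambda2\|w\|^2 .$$
Let $\mathcal P_\gamma$ be the set of pairs $(P_+,P_-)$ for which some unit vector $w$ satisfies $w^T(x-x')\ge\gamma$ almost surely.

**Definition 1.** A *single release* with parameter $\mu$ has three parts:

- a public seed $\omega$, independent of the data;
- a statistic $\Phi_\omega$, with values in any Euclidean space, such that $\|\Phi_\omega(S)-\Phi_\omega(S')\|\le\mu$ for all neighbors;
- a decoder $D_\omega$ with values in $\mathbb R^d$.

All maps are measurable. The output is
$$w_{\rm priv}=D_\omega(\Phi_\omega(S)+b),\qquad b\sim\mathcal N(0,I).$$

For $\epsilon<1$ and $\mu=\epsilon/\sqrt{2\log(1.25/\delta)}$, a single release is $(\epsilon,\delta)$-DP [4, Theorem A.1]. Gaussian output perturbation is the case in which $\Phi$ is a multiple of $\widehat w$. Throughout, $\mu\le1$ and $m=n\mu\ge2$.

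## 3. Privacy-Preserving AUC Maximization with a Single Release

**Releasing a Gap.** The first algorithm works with the AUC directly. Its statistic vanishes except at the winners of a few randomized contests.

> **Algorithm 1** (`Gap-AUC`)
>
> 1. **Inputs:** $S$, $\mu$, and $\gamma,\xi\in(0,1)$.
> 2. Fix a $(\gamma/2)$-net $\mathcal W$ of the unit sphere with $|\mathcal W|\le(5/\gamma)^d$. Let $k=\lceil3\log(4/\xi)\rceil$, $H=\log(8k|\mathcal W|/\xi)$ and $\beta=m/(5\sqrt{2kH})$.
> 3. Draw public independent standard exponentials $e_{r,w}$ for $r\le k$ and $w\in\mathcal W$. Set $f_{r,w}=e_{r,w}-\beta\mathcal E_S(w)$.
> 4. Set $\Phi_{r,w}=\frac{m}{2\beta\sqrt k}\big(f_{r,w}-\max_{w'\ne w}f_{r,w'}\big)_+$.
> 5. **return** the $w$ that indexes the largest coordinate of $\Phi+b$.

**Theorem 1.** *Algorithm 1 is a single release with parameter $\mu$.*

*Proof.* Passing to a neighbor changes each $f_{r,w}$ by at most $\beta/n$. Fix $r$. The vector of positive gaps has at most one nonzero entry, and each entry changes by at most $2\beta/n$. If the two samples have nonzero entries at different points $w,w'$, these entries sum to at most
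$$(f_{r,w}-f_{r,w'})(S)+(f_{r,w'}-f_{r,w})(S')\le2\beta/n .$$
In every case the vector moves by at most $2\beta/n$. Summing squares over $r$ proves the claim. □

**Whitened Output Perturbation.** The second algorithm applies to losses that satisfy the following condition, as $\ell(t)=\log(1+e^{-t})$ does.

**Assumption A.** The loss is convex and $C^3$, with $|\ell'|\le1$, $\ell''\le1$ and $|\ell'''|\le\ell''$.

Let $Q$ be the empirical law of the $nn_-$ differences between a positive and a negative example. Fix $B\ge1$. For such a difference $x$, write
$$t=\widehat w^Tx,\qquad \bar x=(x,\,t/B)\in\mathbb R^{d+1},\qquad \varphi(t)=\frac{\ell''(t)}{1+t^2/B^2}.$$

> **Algorithm 2** (`Whitened-Pert-AUC`)
>
> 1. **Inputs:** $S$, $\mu$, $\lambda$, $B$.
> 2. Compute $\widehat w$ and $A=\big(\mathbb E_Q[\varphi(t)\bar x\bar x^T]+\lambda I\big)^{1/2}$.
> 3. Release $\widetilde w=\widehat w+\frac7{m\lambda}b_1$ and $\widetilde A=A+\frac7{m\sqrt\lambda}b_2$. The vector $b_1$ and the matrix $b_2$ have independent $\mathcal N(0,1)$ entries.
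> 4. **return** a minimizer of $\|\widetilde A(w,-B)\|$ subject to $\|w-\widetilde w\|\le1/2$.

The last step is a least squares problem on a ball. It corrects $\widetilde w$ in the directions where the risk has large curvature. The matrix $A$ depends on $\widehat w$, whose sensitivity is of order $1/(n\lambda)$. Even so, the sensitivity of $A$ is only of order $1/(n\sqrt\lambda)$.

**Theorem 2.** *Under Assumption A, Algorithm 2 is a single release with parameter $\mu$.*

*Proof.* Let $Q_0,Q_1$ come from neighbors. The signed measure $\nu=Q_1-Q_0$ has total absolute mass at most $2/n$. Dots denote derivatives along $Q_s=Q_0+s\nu$ for $0\le s\le1$, and $\mathbb E$ is expectation under $Q_s$.

**Step 1.** With $M=\mathbb E[\ell''(t)xx^T]$, the optimality condition gives $\dot{\widehat w}=-(M+\lambda I)^{-1}\int\ell'(t)x\,d\nu$. Since $h/(h+\lambda)^2\le1/(4\lambda)$ for $h\ge0$,
$$\|\dot{\widehat w}\|\le\frac2{n\lambda},\qquad \mathbb E[\ell''(t)\dot t^2]=\dot{\widehat w}^TM\dot{\widehat w}\le\frac1{n^2\lambda}.\tag1$$

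**Step 2.** Differentiating $A^2$ gives $A\dot A+\dot AA=X+X^T$, where
$$X=\tfrac12\int\varphi\,\bar x\bar x^Td\nu+\mathbb E[\dot t\,\bar x\,p^T],\qquad p=\tfrac12\varphi'\bar x+\tfrac{\varphi}{B}e_{d+1}.$$
In an eigenbasis of $A$ with eigenvalues $a_i$, we have $\dot A_{ij}=(X_{ij}+X_{ji})/(a_i+a_j)$. Hence $\|\dot A\|_F\le2\|A^{-1}X\|_F$.

As $\varphi\|\bar x\|^2\le1$, the first part of $X$ contributes at most $1/(n\sqrt\lambda)$ to $\|A^{-1}X\|_F$. For the second part, $|\varphi'|\le2\varphi$ gives $\|p\|\le2\sqrt{\varphi\ell''}$. So for every $W$ with $\|W\|_F=1$,
$$\big\langle W,A^{-1}\mathbb E[\dot t\,\bar xp^T]\big\rangle\le2\big(\mathbb E[\ell''\dot t^2]\big)^{1/2}\big(\mathbb E[\varphi\|W^TA^{-1}\bar x\|^2]\big)^{1/2}\le\frac2{n\sqrt\lambda}.$$
Here we used (1) and $A^{-1}\mathbb E[\varphi\bar x\bar x^T]A^{-1}\preceq I$. Thus $\|\dot A\|_F\le6/(n\sqrt\lambda)$.

Integrating over $s$, the statistic $\frac m7(\lambda\widehat w,\sqrt\lambda A)$ has sensitivity at most $\mu\sqrt{40}/7<\mu$. □

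## 4. Generalization Performance

Both lower bounds rest on the next lemma. It limits the ability of a single release to follow the mean of some records while satisfying hidden linear equations.

**Lemma 1.** *Let $q\ge1$ and $T\ge4$ be integers, let $\kappa,\Delta_z,\Delta_g\ge1$, and let $h,\tau>0$. Draw $\theta\sim\mathcal N(0,I_q/\kappa)$. Given $\theta$, draw $z_1,\dots,z_T$ independently from $\mathcal N(\theta,I_q)$. Independently, draw $g_1,\dots,g_q$ i.i.d. from $\mathcal N(0,I_q)$. Put*
$$\widehat\theta=\frac{\sum_iz_i}{T+\kappa},\qquad K=\Delta_z\sqrt{\frac{T(T+\kappa)}{\kappa q}}.$$
*Suppose that $\Phi(z,g)$ moves by at most $\Delta_z$ when one $z_i$ is changed, and by at most $\Delta_g$ when one $g_j$ is changed. Let $(v,y)\in\mathbb R^q\times\mathbb R^q$ be any function of $\Phi(z,g)+b$, where $b\sim\mathcal N(0,I)$ is independent. Call the outcome* good *if*
$$\|v\|\le1,\qquad\langle v,\widehat\theta\rangle\ge h,\qquad|\langle g_j,v\rangle-y_j|\le\tau\ \text{ for at least } q/2 \text{ indices } j.$$
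*Then*
$$h\Pr({\rm good})\le\frac C{\sqrt\kappa}\Big(\Delta_z(\Delta_g+K)\log^2T+K\tau\sqrt{q\log T}\Big).\tag2$$

The proof is in Appendix B.1. It runs the mechanism many times with shared records and shared noise. Together, these runs reveal little about $g$, so their good outputs must lie near a subspace of small dimension. Outputs confined in this way cannot follow $\widehat\theta$.

We apply the lemma to samples as follows. Let $q=\lfloor(d-1)/2\rfloor$ and $\Lambda=\log q$. Write $w=(w_0,v,y)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$, ignoring any spare coordinate. Let $[z]=z/\sqrt q$ if $\|z\|\le2\sqrt q$, and $[z]=0$ otherwise.

In both constructions, $P_-$ is the point mass at $0$ and $T\le q^{3/2}$. A positive example is generated by drawing a *type* from a fixed law. The type determines a point that depends on at most one of the vectors $z_i,g_j$. Suppose it involves a given $z_i$ with probability $\pi_z$, and a given $g_j$ with probability $\pi_g$.

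A binomial variable $N$ satisfies $\Pr(N\ge2\mathbb EN+3\Lambda)\le q^{-3}$. Condition on the seed and the $n$ types, which are independent of $(z,g)$. With probability $1-o(1)$ over the types, Lemma 1 then applies with
$$\Delta_z=2m\pi_z+3\Lambda,\qquad\Delta_g=2m\pi_g+3\Lambda.\tag3$$
Here and below, $o(1)$ refers to $q\to\infty$, uniformly in the other parameters.

### 4.1. Utility Analysis for the AUC

**Theorem 3.** *Let $d\ge d_0$ and $0<\gamma\le1/(12d)$.*

*(a) For every pair in $\mathcal P_\gamma$, Algorithm 1 with $\xi=1/m$ satisfies*
$$\mathbb E\,\mathcal E(w_{\rm priv})\le C\,\frac{\sqrt{\log m}\,\big(d\log(1/\gamma)+\log m\big)^{3/2}}{m}.$$

*(b) For every single release with parameter $\mu$, some pair in $\mathcal P_\gamma$ has*
$$\mathbb E\,\mathcal E(w_{\rm priv})\ge c\,\min\Big\{1,\frac{d^{3/2}}{m\log^6d}\Big\}.$$

Part (a) is proved in Appendix B.2.

*Proof of (b).* Take $\kappa=q/(100\Lambda)$, $T=\lfloor q^{3/2}/\Lambda^6\rfloor$ and $p=\min\{1,T/m\}$. Draw $(\theta,z,g)$ as in Lemma 1. Let $P_+$ put

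- mass $1-p$ on $\frac18(1,0,0)$;
- mass $p/2$ uniformly on the $T$ points $\frac18(-q^{-1/2},[z_i],0)$;
- mass $p/2$ uniformly on the $2q$ points $\frac18(q^{-1},\pm[g_j],\mp e_j)$.

All these points lie in $\mathcal X$. Put $v^*=\theta/\|\theta\|$ and $y_j^*=\langle g_j,v^*\rangle/\sqrt q$. Let $\mathcal T$ be the event on which the following hold:

1. All $z_i$ and $g_j$ have norm at most $2\sqrt q$, and $\|y^*\|\le2$.
2. $9\sqrt\Lambda\le\|\theta\|\le11\sqrt\Lambda$ and $\|\widehat\theta-\theta\|\le1/2$.
3. $\langle z_i-\theta,v^*\rangle\ge-2\sqrt\Lambda$ for all $i$.
4. For every unit vector $v$, more than $T/10$ indices satisfy $\langle z_i-\theta,v\rangle\le-1$.

Then $\Pr(\mathcal T)=1-o(1)$. Items 1–3 follow from Gaussian tail bounds and $\mathbb E\|\widehat\theta-\theta\|^2\le q/T$. Item 4 follows from uniform convergence over halfspaces [24], because $q/T\to0$ and a standard normal variable is below $-1$ with probability greater than $0.15$.

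On $\mathcal T$, the vector $(1,v^*,y^*)$ has norm less than $3$ and gives every positive point a score of at least $1/(8q)$. So the pair belongs to $\mathcal P_\gamma$.

Suppose that $\mathcal T$ holds and $\mathcal E(w)\le p/40$. Then
$$|\langle g_j,v\rangle-\sqrt q\,y_j|<w_0/\sqrt q\ \text{ for at least } 9q/10 \text{ indices } j,$$
$$\langle z_i,v\rangle>w_0\ \text{ for at least } 19T/20 \text{ indices } i.$$
Hence $w_0>0$ and $v\ne0$. Rescale $w$ so that $\|v\|=1$. By item 4, $\langle\theta,v\rangle\ge1+w_0$. It follows that $w_0\le11\sqrt\Lambda$ and $\langle\widehat\theta,v\rangle\ge1/2$. So $(v,\sqrt q\,y)$ is good with $h=1/2$ and $\tau=11\sqrt{\Lambda/q}$.

By (3), $\Delta_z\le4\Lambda$ and $\Delta_g\le T/q+3\Lambda$. Also $K\le C\Lambda^{3/2}T/q$. Thus $\Delta_g+K\le C\sqrt q\,\Lambda^{-9/2}$, and (2) gives
$$\Pr({\rm good})\le C(\Lambda^{-1}+\Lambda^{-3})+o(1).$$
For large $q$, the event $\mathcal T\cap\{\mathcal E(w_{\rm priv})>p/40\}$ therefore has probability at least $1/2$. Some realization of $(\theta,z,g)$ in $\mathcal T$ then has expected error at least $p/80$. □

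**Remark 1.** For $\gamma=d^{-O(1)}$, the two parts match up to logarithmic factors. The exponential mechanism on the same net is $\epsilon$-DP. By its standard guarantee [13] and Lemma 4(a), its error is $\widetilde O(d/(n\epsilon))$. Adding Gaussian noise only once therefore costs a factor $\widetilde\Theta(\sqrt d)$ in minority examples relative to that mechanism. This holds even for constant $\epsilon$ and arbitrarily many negatives. Since $P_-$ is a point mass at the origin, part (b) also applies to proper learning of homogeneous halfspaces.

### 4.2. Utility Analysis for Convex Surrogates

**Theorem 4.** *Let Assumption A hold, and suppose that $\mathcal R$ has a minimizer $w^*$ with $\|w^*\|\le B$. For $\xi\in(0,1)$, run Algorithm 2 with*
$$\lambda=C\Big(\frac{\sqrt{d+\log(4/\xi)}}m+\frac1B\sqrt{\frac{\log(4/\xi)}n}\Big),$$
*where $C$ is sufficiently large. With probability at least $1-\xi$,*
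$$\mathcal R(w_{\rm priv})-\mathcal R(w^*)=O\Big(\frac{B^2\sqrt{d+\log(4/\xi)}}m+B\sqrt{\frac{\log(4/\xi)}n}\Big).$$

The proof is in Appendix B.3. The privacy term has the same dependence on $n,d,\epsilon,\delta$ as that of objective perturbation in [1, Theorem 5]. It has one more factor of $B$.

**Theorem 5.** *Let $\ell(t)=(1-t)_+$, let $m\ge d\ge d_0$, and put $\mathcal R^*=\min_{\|w\|\le40}\mathcal R(w)$.*

*(a) With $\lambda=m^{-1/2}$, the output $w_{\rm priv}=\widehat w+\frac2{m\lambda}b$ is a single release with parameter $\mu$, and $\mathbb E\mathcal R(w_{\rm priv})-\mathcal R^*\le Cm^{-1/2}$.*

*(b) For every single release with parameter $\mu$, some pair $(P_+,P_-)$ has*
$$\mathbb E\mathcal R(w_{\rm priv})-\mathcal R^*\ge\frac c{\log^4d}\min\Big\{\frac1{\sqrt m},\frac{d^{3/4}}m\Big\}.$$

The proof is in Appendix B.4.

**Remark 2.** Running the method of [8] on $n$ disjoint pairs gives excess hinge risk $O(n^{-1/2}+\sqrt d/m)$. For $m\ge d^{3/2}$, the lower bound exceeds this privacy term by a factor $d^{1/4}$, up to logarithms.

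## 5. Discussion

The lower bounds use more than privacy. The proof splits one Gaussian noise vector into independent pieces and shares them between runs. It does not apply to objective perturbation, or to mechanisms whose later queries depend on earlier noisy answers.

The results have the following limits.

- Algorithm 1 takes exponential time, and the constant $d_0$ is large. We have not optimized the logarithmic factors.
- Theorem 3(b) concerns linear output scorers, as in [1]. We do not know the rate for arbitrary output scorers.
- For the hinge loss, our bounds do not match when $m\gg d^{3/2}$.
- The surrogate comparisons affect the total risk polynomially only when $\mu$ is small enough for privacy error to dominate sampling error. Theorem 3 has no such restriction.

## 6. Conclusion

For separable linear ranking, a single Gaussian release needs $\widetilde\Theta(d^{3/2}/\epsilon)$ minority examples to reach a small constant error, while $\widetilde O(d/\epsilon)$ suffice in general. For the logistic surrogate, releasing a better statistic removes the gap in $n$ and $d$ between output and objective perturbation. For the hinge surrogate, every single release has a suboptimal privacy cost. Smooth losses with flat parts, such as the squared hinge, remain open.

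# Appendix

## A. Some Technical Lemmas

We write $I(\cdot\,;\cdot)$ for mutual information in nats, and $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|^2$ for vector-valued $f$.

**Lemma 2.**

*(a) If $U'$ has the law of $U$ and is independent of $V$, then $\mathbb Ef(U,V)\le I(U;V)+\log\mathbb Ee^{f(U',V)}$ for bounded $f$.*

*(b) Let $V=\Psi+\mathcal N(0,s^2I)$, with noise independent of $(U,\Psi,\mathcal H)$. For every $\mathcal H$-measurable $\Psi_0$, we have $I(U;V\mid\mathcal H)\le\mathbb E\|\Psi-\Psi_0\|^2/(2s^2)$.*

*(c) If $U\sim\mathcal N(0,s^2I)$ is independent of $\mathcal H$, then $\mathbb E\|\mathbb E[U\mid V,\mathcal H]\|^2\le2s^2I(U;V\mid\mathcal H)$.*

Parts (a) and (c) follow from the variational formula for relative entropy [22], with linear test functions in (c). Part (b) follows by comparison with $\mathcal N(\Psi_0,s^2I)$.

**Lemma 3** (Efron–Stein and Gaussian Poincaré inequalities [22]). *If $f$ depends on $k$ independent variables and moves by at most $\Delta$ when one changes, then $\operatorname{Var}f\le k\Delta^2$. If $U\sim\mathcal N(u,s^2I)$ and $f$ is smooth, then $\operatorname{Var}f(U)\le s^2\mathbb E\|\nabla f(U)\|_F^2$.*

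**Lemma 4.** *(a) For fixed $w$, $\Pr(\mathcal E_S(w)\le\mathcal E(w)/2)\le e^{-n\mathcal E(w)/8}$.*

*(b) If $\ell$ is $1$-Lipschitz, then with probability at least $1-\xi/2$,*
$$\sup_{\|w\|\le3B}|\mathcal R(w)-\mathcal R_S(w)|\le\eta:=CB\sqrt{\log(4/\xi)/n}.$$

*Proof.* The average over all pairs is an average, over matchings, of means of $n$ independent pairs [23]. By Jensen's inequality, its moment generating function and its expected uniform deviation are at most those of one such mean. The Chernoff bound gives (a). Symmetrization and contraction bound the expected supremum in (b) by $CB/\sqrt n$. McDiarmid's inequality, with differences $6B/n$ for positives and $6B/n_-$ for negatives, completes the proof. □

## B. Proofs

### B.1. Proof of Lemma 1

Attach to $z_1,\dots,z_T$ tags that form an independent uniform permutation. Feed each $z_i$ to $\Phi$ in the position given by its tag. By exchangeability, this does not change $\Pr({\rm good})$. Call a tagged vector a *record*. Now $\Phi$ is a symmetric function of an exchangeable sequence of records. For fixed $g$ and $b$, so is $u=v\,\mathbb I[{\rm good}]$.

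**Step 1: a correlation identity.** Put $s_i=z_i-\widehat\theta$. In each coordinate, $(z_1,\dots,z_T)$ has covariance $I+\mathbf1\mathbf1^T/\kappa$. The inverse of this matrix is $I-\mathbf1\mathbf1^T/(T+\kappa)$, and $(s_1,\dots,s_T)$ is obtained by applying that inverse. Hence $s_i$ is independent of $(z_{i'})_{i'\ne i}$.

The mean $\bar s_k$ of the last $k$ of the $s_i$ is independent of the first $T-k$ records, and
$$\bar s_k\sim\mathcal N(0,\sigma_k^2I),\qquad\sigma_k^2=\frac1k-\frac1{T+\kappa}.$$
In particular, $\bar s_T=\kappa\widehat\theta/T$ and $\Delta_z^2/\sigma_T^2=K^2q$. By symmetry,
$$h\Pr({\rm good})\le\mathbb E\langle u,\widehat\theta\rangle=\frac T\kappa\mathbb E\langle u,s_T\rangle\le\frac{\mathbb E\langle u,s_T\rangle}{\sigma_T\sqrt\kappa}.\tag4$$

**Step 2: the effect of unrevealed records.** Condition on $g$ and the first $T-k$ records. We claim that
$$\operatorname{Var}\Phi\le\Delta_z^2\Big(k+\frac{k^2}{T-k+\kappa}\Big)=\frac{\Delta_z^2}{\sigma_k^2}.\tag5$$
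Given also $\theta$, the vectors in the $k$ remaining positions are independent. Lemma 3 bounds the conditional variance by $k\Delta_z^2$.

The function $\psi(\theta)=\mathbb E[\Phi\mid\theta]$ has Jacobian $\sum\mathbb E[\Phi(z-\theta)^T\mid\theta]$, summed over the vectors $z$ in those positions. The coordinates of $z-\theta$ are centered and orthonormal in $L^2$, and $\mathbb E[\Phi\mid z,\theta]$ varies by at most $\Delta_z$ as $z$ varies. By Bessel's inequality, each summand has Frobenius norm at most $\Delta_z$.

The conditional law of $\theta$ is Gaussian with covariance $I/(T-k+\kappa)$. Lemma 3 gives $\operatorname{Var}\psi\le k^2\Delta_z^2/(T-k+\kappa)$, which proves (5).

**Step 3: a tree of runs.** Let $J$ be the largest integer with $4^{J-1}\sigma_T^2\le\sigma_1^2$. Since $T\le\sigma_1^2/\sigma_T^2\le T^2$, we have $2\le J\le1+\log_2T$. We may assume $J\le q/2$. Otherwise (2) follows from $\mathbb E\|\widehat\theta\|\le\sqrt{q/\kappa}$.

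Since $1<\sigma_{k-1}^2/\sigma_k^2\le4$, there are integers $T=k_1>\dots>k_J=1$ with
$$4^{j-1}\sigma_T^2\le\sigma_{k_j}^2<4^j\sigma_T^2.\tag6$$
Put $k_{J+1}=0$.

Take a complete 4-ary tree with root at depth $1$ and $4^J$ leaves at depth $J+1$. All nodes share $g$. A node at depth $j$ holds $T-k_j$ records. Each child independently extends its parent's sequence according to the conditional law.

For a node $a$, let $\psi_a$ be the conditional mean of $\Phi$ given $g$ and the records of $a$. Define the message
$$W_a=\psi_a-\psi_{{\rm parent}(a)}+\mathcal N\big(0,I/(J+1)\big).$$
The noises are independent, and the parent term is omitted at the root.

The messages along a root-to-leaf path sum to $\Phi+\mathcal N(0,I)$. So each leaf carries a run with the original law. Its output $(v,y)$ is a function of the collection $W$ of all messages.

Apply Lemma 2(b) conditionally on all records, which are independent of $g$. Lemma 3 gives $\operatorname{Var}\psi_{\rm root}\le q\Delta_g^2$. By (5) and (6), each of the $4^j$ nodes at depth $j+1$ satisfies $\mathbb E\|\psi_a-\psi_{{\rm parent}(a)}\|^2\le4^{1-j}K^2q$. Therefore
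$$I(g;W)\le\tfrac12(J+1)\,q\,(\Delta_g^2+4JK^2).\tag7$$

**Step 4: good outputs span few directions.** Visit the leaves from left to right. *Select* a leaf if its $u$ is at distance more than $64\tau$ from the span of the previously selected vectors. Let $r$ be the number selected.

Call a subsequence of leaves *admissible* if it has two properties. Each $v$ is at distance more than $64\tau$ from the span of its predecessors in the subsequence. Each $(v,y)$ satisfies at least half of the $q$ equations to within $\tau$. Let $r^*(g,W)\ge r$ be the greatest length of an admissible subsequence.

Replace $g$ by an independent copy $g'$, and fix $W$. Consider a subsequence of length $k$ with the first property. Given the earlier inner products, each $\langle g_j',v\rangle$ is Gaussian with standard deviation more than $64\tau$. So each of the $kq$ equations holds with conditional probability at most $1/64$. At least half of them hold with probability at most $2^{kq}64^{-kq/2}=4^{-kq}$.

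There are at most $4^{Jk}\le2^{kq}$ subsequences of length $k$. Hence $\Pr(r^*(g',W)\ge k)\le2^{-kq}$, and $\mathbb Ee^{qr^*(g',W)/2}\le6$. Lemma 2(a) and (7) give
$$\sqrt{\mathbb Er}\le CJ(\Delta_g+K).\tag8$$

**Step 5: bounding the correlation.** Fix a leaf. Let $P_j$ project onto the span of the vectors selected before the subtree of its depth-$j$ ancestor is entered. Then $P_1=0$, each $D_j=P_{j+1}-P_j$ is an orthogonal projection, and
$$u=\sum_{j=1}^JD_ju+(I-P_{J+1})u.\tag9$$
Below, $\overline{\mathbb E}$ denotes expectation followed by averaging over the leaves.

Let $\mathcal H_j$ consist of $g$ and the records and noises of all nodes outside the subtree of the depth-$(j+1)$ ancestor. The projections $P_j$ and $P_{j+1}$ are $\mathcal H_j$-measurable. Given $\mathcal H_j$, the last $k_j$ records of the leaf are exchangeable and independent of the remaining noise. Moreover, $\bar s_{k_j}$ is independent of $\mathcal H_j$. Since $u$ is symmetric in these records and $\|u\|\le1$,
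$$\mathbb E\langle D_ju,s_T\rangle=\mathbb E\langle u,D_j\bar s_{k_j}\rangle\le\sigma_{k_j}\sqrt{\mathbb E\operatorname{rank}D_j}.$$
The rank of $D_j$ is at most the number of selected leaves below the depth-$j$ ancestor. That number averages to $r/4^{j-1}$ over the leaves. By (6),
$$\overline{\mathbb E}\langle D_ju,s_T\rangle\le2\sigma_T\sqrt{\mathbb Er}.\tag{10}$$

The remainder $\varrho=(I-P_{J+1})u$ has norm at most $64\tau$ unless the leaf is selected, and at most $1$ always. Since $4^{-J}<\sigma_T^2/\sigma_1^2\le2\sigma_T^2$,
$$\overline{\mathbb E}\|\varrho\|^2\le(64\tau)^2+2\sigma_T^2\,\mathbb Er.$$

Let $V$ consist of the leaf's own message and the bit $\mathbb I[{\rm good}]$. Then $\varrho$ is determined by $(\mathcal H_J,V)$. By Lemma 2(b) and (5),
$$I(s_T;V\mid\mathcal H_J)\le\frac{(J+1)\Delta_z^2}{2\sigma_1^2}+\log2.$$
Lemma 2(c) gives $\mathbb E\|\mathbb E[s_T\mid V,\mathcal H_J]\|^2\le(J+3)\Delta_z^2$. By the Cauchy–Schwarz inequality,
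$$\overline{\mathbb E}\langle\varrho,s_T\rangle\le\Delta_z\sqrt{J+3}\,\big(64\tau+\sigma_T\sqrt{2\,\mathbb Er}\big).\tag{11}$$

Combining (8)–(11) and using $\Delta_z=\sigma_TK\sqrt q$, we obtain
$$\mathbb E\langle u,s_T\rangle\le C\sigma_T\Big(\Delta_zJ^2(\Delta_g+K)+K\tau\sqrt{qJ}\Big).$$
Substituting this into (4) proves the lemma. □

### B.2. Proof of Theorem 3(a)

The net contains a point $w^\circ$ with $\mathcal E_S(w^\circ)=0$ almost surely. Fix $S$ and a contest $r$. For each $w$, condition on the other scores. The exponential tail shows that $w$ wins by at least $1$ with probability at least $e^{-1}$ times the probability that it wins. Summing over $w$, each contest has a gap of at least $1$ with probability at least $e^{-1}$.

By independence of the contests, Lemma 4(a) and union bounds, the following hold together with probability at least $1-\xi$:

- Some contest has a gap of at least $1$.
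- All coordinates of $b$ are at most $\sqrt{2H}$ in absolute value, and all $e_{r,w}\le H$.
- $\mathcal E(w)\le2\mathcal E_S(w)+8H/n$ for all $w\in\mathcal W$.

On this event, some coordinate of $\Phi$ is at least $\frac52\sqrt{2H}$. So the largest coordinate of $\Phi+b$ is one at which $\Phi$ is nonzero. Thus $w_{\rm priv}$ wins some contest $r$, and $f_{r,w_{\rm priv}}\ge f_{r,w^\circ}\ge0$. This gives $\mathcal E_S(w_{\rm priv})\le H/\beta$, and hence
$$\mathcal E(w_{\rm priv})\le\frac{10\sqrt{2k}\,H^{3/2}}m+\frac{8H}n.$$
Taking $\xi=1/m$ and using $m\le n$ completes the proof. □

### B.3. Proof of Theorem 4

With probability at least $1-\xi/2$, both $\|b_1\|$ and $\|b_2\|_{\rm op}$ are at most $\zeta=2\sqrt{d+1}+\sqrt{2\log(4/\xi)}$ [22, 24]. Assume this event and that of Lemma 4(b). The choice of $\lambda$ ensures $\lambda\ge14\zeta/m$ and $\lambda B^2\ge2\eta$.

On the sphere $\|w\|=2B$, the regularized empirical risk exceeds its value at $w^*$ by at least $\frac32\lambda B^2-2\eta>0$. By convexity, $\|\widehat w\|\le2B$.

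Next, $\|\widetilde w-\widehat w\|\le1/2$. So $\widehat w$ is feasible in the last step of the algorithm, and $e=w_{\rm priv}-\widehat w$ has norm at most $1$. Also $\|\widetilde A-A\|_{\rm op}\le\sqrt\lambda/2$ and $A\succeq\sqrt\lambda I$. Hence $\frac12\|Aa\|\le\|\widetilde Aa\|\le\frac32\|Aa\|$ for all $a$. Since $\bar x^T(w,-B)=x^T(w-\widehat w)$,
$$\mathbb E_Q[\varphi(t)(x^Te)^2]\le\|A(w_{\rm priv},-B)\|^2\le9\|A(\widehat w,-B)\|^2=9\lambda(\|\widehat w\|^2+B^2)\le45\lambda B^2.$$

We have $|t|\le2B$, so $\ell''(t)\le5\varphi(t)$. Assumption A gives $\ell''(s)\le3\ell''(t)$ when $|s-t|\le1$. Since $\nabla\mathcal R_S(\widehat w)=-\lambda\widehat w$, Taylor's theorem yields
$$\mathcal R_S(w_{\rm priv})-\mathcal R_S(\widehat w)\le\lambda\|\widehat w\|+\tfrac{15}2\mathbb E_Q[\varphi(t)(x^Te)^2]\le C\lambda B^2.$$
Finally, $\mathcal R_S(\widehat w)\le\mathcal R_S(w^*)+\lambda B^2/2$ and $\|w_{\rm priv}\|\le3B$. The excess risk is therefore at most $C\lambda B^2+2\eta$. □

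### B.4. Proof of Theorem 5

*(a)* For neighbors, $\mathcal R_S-\mathcal R_{S'}$ is $(2/n)$-Lipschitz. By strong convexity, $\widehat w$ has sensitivity at most $2/(n\lambda)$, which proves the first claim.

Resampling both members of a pair gives $\mathbb E[\mathcal R(\widehat w)-\mathcal R_S(\widehat w)]\le4/(n\lambda)$. The noise adds at most $2/(m\lambda)$ to the expected risk, because $\mathbb E|b^Tx|\le1$ for $\|x\|\le1$. Regularization costs at most $800\lambda$. The sum is $O(m^{-1/2})$.

*(b)* For $a\in\mathbb R^{2q}$ with $\|a\|\le3$, let $\Gamma(a)$ be the uniform law on the three points $\frac18(1,a)$, $\frac18(1,-a)$ and $\frac18(-1,0)$. We have
$$(1-t-s)_++(1-t+s)_++(1+t)_+\ge2+|s|,$$
with equality at $t=1$. So the mean hinge loss under $\Gamma(a)$ is at least $\frac23+\frac1{24}|\langle a,(v,y)\rangle|$, with equality when $w_0=8$.

Let $\chi$ be uniform on the unit sphere of $\mathbb R^q$, and put $c_q=\mathbb E|\chi_1|\ge1/(2\sqrt q)$. Set $\kappa=1$ and
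$$m'=\min\Big\{m,\frac{q^{3/2}}{\Lambda^6}\Big\},\quad T=\Big\lfloor\frac{\sqrt{m'}}\Lambda\Big\rfloor,\quad p_1=\frac Tm,\quad p_2=\frac{0.24\,p_1}{c_q},\quad p_3=\frac{m'}{2m}.$$
Since $m\ge q$, we have $p_1+p_2+p_3\le1$ for large $q$. Draw $(\theta,z,g)$ as in Lemma 1. A positive example is

- the point $\frac18(0,[z_i],0)$, for a uniform $i$, with probability $p_1$;
- a draw from $\Gamma((\chi,0))$, with a fresh $\chi$, with probability $p_2$;
- a draw from $\Gamma(([g_j],-e_j))$, for a uniform $j$, with probability $p_3$;
- the origin otherwise.

Put $v^*=\theta/\|\theta\|$ and $y_j^*=\langle g_j,v^*\rangle/\sqrt q$. With probability $1-o(1)$, no vector is truncated, $\|y^*\|\le2$, and $\langle z_i,v^*\rangle\ge\sqrt q/2$ for all $i$. Work on this event. With $R_0=1-p_1-(p_2+p_3)/3$,
$$\mathcal R(w)-R_0\ge\frac{p_1}T\sum_i\Big(1-\frac{\langle z_i,v\rangle}{8\sqrt q}\Big)_++\frac{p_1}{100}\|v\|+\frac{p_3}{24q}\sum_j\Big|\frac{\langle g_j,v\rangle}{\sqrt q}-y_j\Big|,\tag{12}$$
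with equality when $w_0=8$. The vector $(8,16v^*,16y^*)$ has norm less than $40$. Hence $\mathcal R^*\le R_0+0.16\,p_1$.

Suppose $\mathcal R(w)-\mathcal R^*\le p_1/3$. Then each term on the right of (12) is at most $p_1/2$. Therefore $\langle\widehat\theta,v\rangle\ge2\sqrt q$ and $\|v\|\le50$, and at least half of the summands in the last term are at most $24p_1/p_3$. So $(v,\sqrt q\,y)/50$ is good with $h=\sqrt q/25$ and $\tau=\sqrt q\,T/m'$.

By (3), $\Delta_z\le5\Lambda$ and $\Delta_g\le m'/q+3\Lambda$. Also $K\le C\sqrt{m'/q}\le Cq^{1/4}$ and $K\tau\le C/\Lambda$. Lemma 1 gives
$$\Pr({\rm good})\le C\Lambda^3(\Delta_g+K)/\sqrt q+C\Lambda^{-1/2}+o(1)=o(1).$$

Hence, for some realization of $(\theta,z,g)$ in the event above, the excess risk exceeds $p_1/3$ with probability at least $3/4$. By (12), it is always at least $-0.16\,p_1$. Its expectation is therefore at least
$$\frac{p_1}5\ge\frac{c\sqrt{m'}}{m\Lambda}\ge\frac{c}{\log^4d}\min\Big\{\frac1{\sqrt m},\frac{d^{3/4}}m\Big\}.\qquad\square$$
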